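# A SHORT CONVERGENCE PROOF FOR THE NONSYMMETRIC UZAWA ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Bacuta, McCracken and Shu for the nonsymmetric Uzawa algorithm. The setting is a saddle point problem on real Hilbert spaces of any dimension, with a bounded coercive leading form and a bounded constraint form satisfying the inf-sup condition. We obtain the same range of relaxation parameters, weighted norm and contraction factor, and the same parameter minimizing that factor. One completed square replaces the spectral analysis of the Schur complements. It also yields the one-step residual reduction estimate of the same authors.

*2020 Mathematics Subject Classification.* 65F10, 65J10, 65N22.

*Key words and phrases.* Uzawa algorithm, nonsymmetric saddle point problem, inf-sup condition, residual reduction.

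## 1. Introduction

Saddle point systems with a coercive but nonsymmetric leading block arise when the steady Navier–Stokes equations are linearized. Bramble, Pasciak and Vassilev [5] analyzed an Uzawa iteration for such systems that inverts only symmetric positive definite operators. Bacuta, McCracken and Shu [2, Theorem 3.5] proved its convergence on Hilbert spaces, with an explicit contraction factor and the relaxation parameter minimizing it. They also obtained a companion estimate for the residuals [2, Theorem 4.1]. We reprove both results.

The usual first step is to bound the error propagation by the norm of a symmetric operator. This idea is found in [4, 5, 9]. We keep it, together with the weights of [2]. The difficulty is to determine that norm. In [2] this is done with two Schur complements, the equality of their spectra, an orthogonal splitting of the first space and an eigenvalue computation. For spectral values that are not eigenvalues, [2] refers to an argument in [1].

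Shorter arguments exist for related matrix iterations. Neumüller and Smears [8, Lemma 3.3], following Zulehner [9], eliminate one component of an eigenvector and treat positive and negative eigenvalues separately; see also Chen and Wu [6, Lemma 2.6]. The work closest to ours is that of Ito, Xiang and Zou [7, Theorems 3.1 and 3.2]. After a singular value decomposition, they write the quadratic form of the symmetrized error matrix as a difference of squares. They then bound each side by Young's inequality with an auxiliary parameter.

Our contribution is the identity (2.7), a variational form of the elimination in [6, 8]. It gives the upper bound, the lower bound and their sharpness at once. The proof needs no eigenvector, decomposition of the space or auxiliary parameter to optimize, and the dimension plays no role. Its only tools are the Riesz representation theorem and elementary inner product algebra.

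Section 2 fixes the notation and proves the one-step estimate. The convergence theorem is deduced in Section 3 and the residual estimate in Section 4.

## 2. Notation and the One-Step Estimate

Let $\mathbf V$ and $Q\neq\{0\}$ be real Hilbert spaces with inner products $a_0(\cdot,\cdot)$ and $(\cdot,\cdot)$ and norms $|\cdot|$ and $\|\cdot\|$. Let $b$ be a bilinear form on $\mathbf V\times Q$ with

$$
0<m:=\inf_{q\ne0}\sup_{\mathbf v\ne0}\frac{b(\mathbf v,q)}{|\mathbf v|\,\|q\|},
\qquad
M:=\sup_{q\ne0}\sup_{\mathbf v\ne0}\frac{b(\mathbf v,q)}{|\mathbf v|\,\|q\|}<\infty. \tag{2.1}
$$

Define $D:\mathbf V\to Q$ and $D^t:Q\to\mathbf V$ by

$$
(D\mathbf v,q)=b(\mathbf v,q)=a_0(\mathbf v,D^tq).
$$

In the notation of [2], $D=C_0^{-1}B$ and $D^t=A_0^{-1}B^*$. Since $|D^tq|=\sup_{\mathbf v\neq 0}b(\mathbf v,q)/|\mathbf v|$, the quotient $|D^tq|/\|q\|$ has infimum $m$ and supremum $M$.

Fix $\alpha,\beta>0$ and $0\le\gamma<1$. Put $h(0)=0$ and

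$$
h(q):=\alpha\beta\,\frac{|D^tq|^2}{\|q\|^2}-(1-\gamma)\qquad (q\ne0).
$$

Then

$$
x:=\sup_q|h(q)|=\max\{\alpha\beta M^2-(1-\gamma),\ (1-\gamma)-\alpha\beta m^2\}. \tag{2.2}
$$

The contraction factor will be

$$
\rho:=\varphi(x),\qquad \varphi(x):=\tfrac12\big(x+\sqrt{x^2+4\gamma}\,\big). \tag{2.3}
$$

This is the larger root of $s^2-xs-\gamma$, and the other root is not positive. Hence, for $s>0$, the number $s^2-xs-\gamma$ has the sign of $s-\rho$. Also $\rho\ge\sqrt\gamma$, so either $\rho>\gamma$ or $\rho=\gamma=0$.

For $z=(\mathbf v,q)$ and $z'=(\mathbf v',q')$ in $\mathbf V\times Q$, set

$$
[z,z']:=\frac\gamma\beta\,a_0(\mathbf v,\mathbf v')+\frac1\alpha\,(q,q'),\qquad \|z\|_*:=[z,z]^{1/2}.
$$

If $\gamma=0$ this is only a seminorm, which is all that we need.

**Lemma 2.1** (One-step estimate). *Assume (2.1). Let $\mathbf v,\mathbf r\in\mathbf V$ and $q\in Q$ satisfy $|\mathbf r|\le\gamma|\mathbf v|$, and put*

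$$
\mathbf v^+=\mathbf r-\beta D^tq,\qquad q^+=q+\alpha D\mathbf v^+. \tag{2.4}
$$

*Then*

$$
\|(\mathbf v^+,q^+)\|_*\le\rho\,\|(\mathbf v,q)\|_*. \tag{2.5}
$$

*No smaller nonnegative constant is valid for all such $\mathbf v,\mathbf r,q$.*

*Proof.* For $z=(\mathbf v,q)$ define

$$
\mathbf w:=\gamma\mathbf v+\beta D^tq,\qquad Tz:=(\mathbf w,\ \alpha D\mathbf w-q).
$$

We can write $\mathbf r=\gamma\tilde{\mathbf v}$ with $|\tilde{\mathbf v}|\le|\mathbf v|$, and then $(\mathbf v^+,q^+)=T(\tilde{\mathbf v},-q)$. So (2.5) follows once we show that $\|Tz\|_*\le\rho\|z\|_*$ for all $z$.

With $\mathbf w'$ formed from $z'$ in the same way, we have

$$
[Tz,z']=\frac\gamma\beta a_0(\mathbf w,\mathbf v')+a_0(\mathbf w,D^tq')-\frac1\alpha(q,q')
=\frac1\beta a_0(\mathbf w,\mathbf w')-\frac1\alpha(q,q'), \tag{2.6}
$$

which is symmetric in $z$ and $z'$. For every real $t$,

$$
(t-\gamma)\big(t\gamma|\mathbf v|^2-|\mathbf w|^2\big)=\gamma|t\mathbf v-\mathbf w|^2-t|\mathbf w-\gamma\mathbf v|^2,
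$$

because the cross terms on the right cancel. Divide by $\beta$, substitute $\mathbf w-\gamma\mathbf v=\beta D^tq$, and add $(t-\gamma)(t+1)\|q\|^2/\alpha$ to both sides. By (2.6), the result is

$$
\boxed{\ (t-\gamma)\big(t\|z\|_*^2-[Tz,z]\big)=\frac\gamma\beta\,|t\mathbf v-\mathbf w|^2+\frac1\alpha\big(t^2-h(q)\,t-\gamma\big)\|q\|^2.\ } \tag{2.7}
$$

Let $s>\rho$, so that $s>\gamma$. For $t=\pm s$ we have $t^2-h(q)t-\gamma\ge s^2-xs-\gamma>0$, so the right side of (2.7) is nonnegative. The two choices of sign give

$$
|[Tz,z]|\le s\|z\|_*^2\qquad\text{for all }z. \tag{2.8}
$$

By symmetry and the parallelogram law,

$$
4[Tz,z']=[T(z+z'),z+z']-[T(z-z'),z-z']\le2s\big(\|z\|_*^2+\|z'\|_*^2\big).
$$

Taking $z'=Tz/s$ gives $\|Tz\|_*\le s\|z\|_*$. Letting $s\downarrow\rho$ proves (2.5).

For the last assertion, suppose that (2.5) holds with a nonnegative constant $s<\rho$. We may increase $s$ so that $\gamma<s<\rho$. The choice $\mathbf r=\gamma\mathbf v$ shows that $\|Tz\|_*\le s\|z\|_*$ for all $z$, and (2.8) follows by the Cauchy–Schwarz inequality. Thus the left side of (2.7) is nonnegative for $t=\pm s$. Given $q\neq0$, choose $\mathbf v=\beta D^tq/(t-\gamma)$, which makes $t\mathbf v-\mathbf w=0$. We obtain $s^2-|h(q)|s-\gamma\ge0$ for every $q\ne0$. Hence $s^2-xs-\gamma\ge0$, contradicting $s<\rho$. □

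**Lemma 2.2.** *For fixed $\beta>0$ and $0\le\gamma<1$, we have $\rho<1$ if and only if*

$$
0<\alpha<\frac{1-\gamma}{\beta}\,\frac{2}{M^2}. \tag{2.9}
$$

*As a function of $\alpha$, the factor $\rho$ is least at*

$$
\alpha_{opt}=\frac{1-\gamma}{\beta}\,\frac{2}{m^2+M^2},\qquad\text{where}\quad
\rho_{opt}=\varphi\Big((1-\gamma)\frac{M^2-m^2}{M^2+m^2}\Big). \tag{2.10}
$$

*Proof.* The inequality $\rho<1$ means $1-x-\gamma>0$. The second entry in (2.2) is always less than $1-\gamma$, and the first is less than $1-\gamma$ exactly under (2.9). The first entry increases with $\alpha$ and the second decreases, so $x$ is least where they agree. Since $\varphi$ is increasing, this gives (2.10). □

## 3. Convergence of the Nonsymmetric Uzawa Algorithm

Let $a$ be a bilinear form on $\mathbf V\times\mathbf V$, not necessarily symmetric, such that

$$
|a(\mathbf u,\mathbf v)|\le M_a|\mathbf u|\,|\mathbf v|,\qquad a(\mathbf v,\mathbf v)\ge|\mathbf v|^2\qquad(\mathbf u,\mathbf v\in\mathbf V). \tag{3.1}
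$$

Define $N:\mathbf V\to\mathbf V$ by $a_0(N\mathbf u,\mathbf v)=a(\mathbf u,\mathbf v)$. This is the operator $A_0^{-1}A$ of [2].

Given $\mathbf f\in\mathbf V^*$ and $g\in Q^*$, the saddle point problem asks for $(\mathbf u,p)\in\mathbf V\times Q$ with

$$
a(\mathbf u,\mathbf v)+b(\mathbf v,p)=\langle\mathbf f,\mathbf v\rangle,\qquad b(\mathbf u,q)=\langle g,q\rangle
$$

for all $\mathbf v\in\mathbf V$ and $q\in Q$. If $\hat{\mathbf f}\in\mathbf V$ and $\hat g\in Q$ are the Riesz representatives of the data, the problem reads

$$
N\mathbf u+D^tp=\hat{\mathbf f},\qquad D\mathbf u=\hat g. \tag{3.2}
$$

Under (2.1) and (3.1) it has exactly one solution. This is classical [3], and Remark 3.5 recovers it from Lemma 2.1.

**Algorithm 3.1** (NSUM; see [2, 5]). *Choose $\alpha,\beta>0$ and $(\mathbf u_0,p_0)\in\mathbf V\times Q$. For $k\ge1$ set*

$$
\begin{aligned}
\mathbf u_k&=\mathbf u_{k-1}+\beta\,(\hat{\mathbf f}-N\mathbf u_{k-1}-D^tp_{k-1}),\\
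p_k&=p_{k-1}+\alpha\,(D\mathbf u_k-\hat g).
\end{aligned} \tag{3.3}
$$

Write $e_k^{\mathbf u}=\mathbf u-\mathbf u_k$ and $e_k^p=p-p_k$. The following is [2, Theorem 3.5].

**Theorem 3.2.** *Assume (2.1), (3.1) and $0<\beta<2/M_a^2$. Then $\gamma:=\|I-\beta N\|<1$. If $\alpha$ satisfies (2.9), the factor $\rho$ in (2.3) is less than $1$, the iterates converge to $(\mathbf u,p)$ in $\mathbf V\times Q$, and*

$$
\Big(\frac\gamma\beta|e_k^{\mathbf u}|^2+\frac1\alpha\|e_k^p\|^2\Big)^{1/2}
\le\rho^k\Big(\frac\gamma\beta|e_0^{\mathbf u}|^2+\frac1\alpha\|e_0^p\|^2\Big)^{1/2},\qquad k\ge1. \tag{3.4}
$$

*The factor $\rho$ is least for $\alpha=\alpha_{opt}$, with the value $\rho_{opt}$ given in (2.10).*

*Proof.* By (3.1),

$$
|\mathbf v-\beta N\mathbf v|^2=|\mathbf v|^2-2\beta a(\mathbf v,\mathbf v)+\beta^2|N\mathbf v|^2\le(1-2\beta+\beta^2M_a^2)|\mathbf v|^2,
$$

so $\gamma<1$. From (3.2) and (3.3),

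$$
e_k^{\mathbf u}=(I-\beta N)e_{k-1}^{\mathbf u}-\beta D^te_{k-1}^p,\qquad e_k^p=e_{k-1}^p+\alpha De_k^{\mathbf u}. \tag{3.5}
$$

This is (2.4) with $\mathbf r=(I-\beta N)e_{k-1}^{\mathbf u}$. Lemma 2.1 and induction give (3.4), and Lemma 2.2 gives the assertions about $\rho$.

If $\gamma>0$, both errors tend to zero by (3.4). If $\gamma=0$, then $e_k^p\to0$ by (3.4), and $e_k^{\mathbf u}=-\beta D^te_{k-1}^p\to0$ by (3.5). □

**Remark 3.3.** As in [2], optimality refers to the factor $\rho$. By Lemma 2.1, it is the best one-step constant when the inner step is known only to reduce by the factor $\gamma$. For a particular form $a$ the iteration may converge faster. We have $\rho>0$ unless $\gamma=0$, $m=M$ and $\alpha=\alpha_{opt}$. In that case (3.4) also holds with any factor in $(0,1)$.

**Remark 3.4.** In [2] the factor is defined as the spectral radius of an operator on $\mathbf V\times D^t(Q)$. That number is our $\rho$, since (2.2)–(2.3) is formula (3.24) of [2]. Our proof also gives this identification directly.

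For $\gamma>0$, the isomorphism $(\mathbf v,q)\mapsto(\sqrt\gamma\,\mathbf v,D^tq)$ carries our $T$ to the operator of [2]. Since $T$ is symmetric with norm $\rho$, its spectral radius is $\rho$. For $\gamma=0$, the operator of [2] is similar to $0\oplus(\alpha\beta DD^t-I)$, whose spectral radius is $\sup|h|=\rho$.

**Remark 3.5.** Take $0<\beta<2/M_a^2$, any $\gamma$ with $\|I-\beta N\|<\gamma<1$, and $\alpha$ as in (2.9). The difference of two runs of (3.3) obeys (3.5). By Lemmas 2.1 and 2.2, one step is therefore a strict contraction for the complete norm $\|\cdot\|_*$. Its fixed points are the solutions of (3.2), so Banach's fixed point theorem gives existence and uniqueness.

## 4. Residual Reduction

Lemma 2.1 requires the inequality $|\mathbf r|\le\gamma|\mathbf v|$ for one vector only. It therefore applies when the parameters are adapted to the current residual. Let step $j$ of (3.3) use the parameters $\alpha_j,\beta_j$, and put

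$$
\mathbf w_j:=\hat{\mathbf f}-N\mathbf u_{j-1}-D^tp_{j-1},\qquad q_j:=D\mathbf u_j-\hat g .
$$

Thus $\mathbf u_j=\mathbf u_{j-1}+\beta_j\mathbf w_j$ and $p_j=p_{j-1}+\alpha_jq_j$.

**Theorem 4.1.** *Assume (2.1) and (3.1). Let $k\ge1$ and $\mathbf w_k\ne0$, and set*

$$
\beta_k=\frac{a_0(\mathbf w_k,N\mathbf w_k)}{|N\mathbf w_k|^2},\qquad
\gamma=\frac{|\mathbf w_k-\beta_kN\mathbf w_k|}{|\mathbf w_k|}.
$$

*Then $\beta_k>0$ and $\gamma<1$. For any $\alpha=\alpha_k>0$ and $\beta=\beta_{k+1}>0$,*

$$
\Big(\frac\gamma\alpha|\mathbf w_{k+1}|^2+\frac1\beta\|q_{k+1}\|^2\Big)^{1/2}
\le\rho\,\Big(\frac\gamma\alpha|\mathbf w_k|^2+\frac1\beta\|q_k\|^2\Big)^{1/2}, \tag{4.1}
$$

*with $\rho$ given by (2.3). This factor is less than $1$ under (2.9). For fixed $\beta$, it is least at the value $\alpha_{opt}$ in (2.10).*

*Proof.* Coercivity gives $a_0(\mathbf w_k,N\mathbf w_k)=a(\mathbf w_k,\mathbf w_k)>0$. Hence $\beta_k>0$ and

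$$
\gamma^2=1-\beta_k\,\frac{a(\mathbf w_k,\mathbf w_k)}{|\mathbf w_k|^2}<1.
$$

By the definitions of the residuals,

$$
\mathbf w_{k+1}=(\mathbf w_k-\beta_kN\mathbf w_k)-\alpha D^tq_k,\qquad q_{k+1}=q_k+\beta D\mathbf w_{k+1}.
$$

This is (2.4) with $\alpha$ and $\beta$ exchanged and $|\mathbf r|=\gamma|\mathbf w_k|$. The factor $\rho$ depends on these two parameters only through their product. Lemmas 2.1 and 2.2 finish the proof. □

The case $\beta_{k+1}=\beta_k$ is [2, Theorem 4.1], whose proof uses the same $\beta$ in both steps; see equations (4.5) and (4.6) there. Like that theorem, (4.1) concerns a single step. Its weights change with $k$, and we make no claim about the convergence of the full iteration with variable parameters.

## 5. Conclusion

For a bounded coercive leading form and a bounded constraint form satisfying the inf-sup condition, the error and residual estimates of [2] both follow from the identity (2.7). The quadratic polynomial that arises in [2] as a characteristic equation appears here as the remainder after completing a square. This is why no spectral information is needed. The results apply equally to finite element spaces satisfying a discrete inf-sup condition, with the discrete constants in place of $m$ and $M$.

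## References

[1] C. Bacuta, Schur complements on Hilbert spaces and saddle point systems, *J. Comput. Appl. Math.* 225 (2009), 581–593.

[2] C. Bacuta, B. McCracken and L. Shu, Residual reduction algorithms for nonsymmetric saddle point problems, *J. Comput. Appl. Math.* 235 (2011), 1614–1628. Theorem and equation numbers refer to the preprint.

[3] F. Brezzi and M. Fortin, *Mixed and Hybrid Finite Element Methods*, Springer, New York, 1991.

[4] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, Analysis of the inexact Uzawa algorithm for saddle point problems, *SIAM J. Numer. Anal.* 34 (1997), 1072–1092.

[5] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, Uzawa type algorithms for nonsymmetric saddle point problems, *Math. Comp.* 69 (2000), 667–689.

[6] L. Chen and Y. Wu, Convergence analysis for a class of iterative methods for solving saddle point systems, arXiv:1710.03409.

[7] K. Ito, H. Xiang and J. Zou, An inexact Uzawa algorithm for generalized saddle-point problems and its convergence, arXiv:1408.5547.

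[8] M. Neumüller and I. Smears, Time-parallel iterative solvers for parabolic evolution equations, arXiv:1802.08126.

[9] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, *Math. Comp.* 71 (2002), 479–505.
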